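\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Gaussian Kronecker Product Covariance Estimation When Every Sample Is Corrupted: Threshold and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ centered $p\times q$ matrix normal samples, $p\ge q$, whose covariance factors are arbitrary positive definite matrices. An adversary who sees the data may overwrite a fraction $\eps$ of all cells and add perturbations of average rank $\eps q$, so that no sample need remain intact. Put $\beta=p/(nq)$. For $n\ge2$ we determine the fraction of eigenvalues, relative to the true covariance, on which the best estimator breaks down. Up to an absolute constant factor and rounding to a multiple of $1/p$, it is the positive root of $\beta x^2+(1-\beta)x=\eps$. This gives a phase transition at $n=\max[p/q,q/p]$. For $\beta\le1$, the minimax error, measured by the average truncated logarithm of the relative eigenvalues, has order between $\sqrt\beta+\eps$ and $\sqrt\beta+\eps\ln(e/\eps)$. These two upper bounds come without efficient algorithms. When only low rank perturbations are present, a simple descent method attains $\sqrt\beta+\eps$, which is optimal for $\eps\ge1/q$. Its running time is polynomial in $n$, $p$ and the logarithms of the extreme eigenvalues of the factors.
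\end{abstract}
\end{frontmatter}

\section{Introduction}
Measurements in radar, neuroimaging and genomics often come as $p\times q$ matrices, and their covariance is commonly modeled as a Kronecker Product (KP) $\Theta=P\otimes Q$ of a row factor and a column factor \citep{dut}. The attraction of the model is that very few samples are needed. \citet{st} showed that, with the mean known, any $n>p/q+q/p$ samples almost surely determine a unique Maximum Likelihood Estimator (MLE). Three square matrices suffice, whatever their size and however badly conditioned the factors are.

The same authors asked how many samples a \emph{robust} estimator needs, and studied a KP version of the estimator of \citet{tyler}. That method and its high breakdown successors downweight or discard whole samples. But if the data consist of five matrices with a million cells each, we cannot expect even one of them to be clean. Each will contain faulty cells, dead sensors, or a strong low rank signal of its own.

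In this paper we allow all of these defects in all samples at once, with positions and values chosen by an adversary, and we assume nothing about $P$ and $Q$. Some information is then destroyed: if a row is erased in every sample, its variance cannot be recovered. The question is whether the damage can be confined to a proportional part of the spectrum. This is not evident. When $\Theta$ is badly conditioned, a change that looks negligible in its own cell can be enormous after whitening, and it is then no longer sparse.

We show that the damage can be confined when $n$ exceeds $\max[p/q,q/p]$ by a fixed factor, and that it cannot when $n$ falls short by a fixed factor. For every $n\ge2$ we find the order of the damage, including inside the transition. For example, from two square samples with a fraction $\eps$ of their cells corrupted, one can estimate $\Theta$ within a factor depending only on $\eps$, outside a fraction $O(\eps)$ of the directions. We then find the minimax rate up to a factor $\ln(e/\eps)$ in the corruption term. For low rank corruption we remove this factor and give an efficient algorithm.

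Section~\ref{s:set} defines the problem and Section~\ref{s:art} reviews earlier work. Section~\ref{s:main} states the results for general corruption and works out the example responsible for the threshold. Section~\ref{s:alg} presents the algorithm. The proofs occupy Sections~\ref{s:p1}--\ref{s:p3}.

\subsection{Notations}
Throughout, $p\ge q$ and
\[
N=npq,\qquad \beta=\frac{p}{nq}=\frac{p^2}{N}.
\]
An $n$-tuple $X=(X_1,\dots,X_n)$ of $p\times q$ matrices is viewed as a vector in $\R^N$, and $AXB$ means $(AX_iB)_i$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the Euclidean scalar product and norm, $\norm{\cdot}_2$ for the spectral norm, $\norm{\cdot}_1$ for the nuclear norm, and $|P|$ for the determinant. Inequalities between symmetric matrices refer to their quadratic forms. The letters $C,c$ denote positive absolute constants that may change from line to line. Finally, $\varphi(x)=\min[1,|x|]$.

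\section{Setting and Problem Formulation}\label{s:set}
The clean samples are
\[
X=P^{1/2}ZQ^{1/2},
\]
where $Z$ is standard Gaussian in $\R^N$ and $P,Q$ are unknown positive definite matrices. For $0<\eps\le1$ let
\begin{gather*}
\cC(\eps)=\{E:\ E\text{ has at most }\eps N\text{ nonzero cells}\},\\
\cR(\eps)=\Big\{E:\ \sum_i\rk E_i\le\eps nq\Big\},\qquad \cE(\eps)=\cC(\eps)+\cR(\eps).
\end{gather*}
We observe $Y=X+E$. The adversary chooses $E$ from the specified class, possibly at random, knowing $X$, $P$ and $Q$. Both $\cC(\eps)$ and $\cR(\eps)$ allow replacing a fraction $\eps$ of the samples, or of the columns. The class $\cC(\eps)$ also allows replacing a fraction $\eps$ of the rows. The class $\cR(r/q)$ allows a different arbitrary signal of rank $r$ in each sample.

An estimator is a measurable function of $Y$ whose values are positive definite $pq\times pq$ matrices. The estimators we construct have KP form, while the lower bounds apply to all estimators. Let $\lambda_1,\dots,\lambda_{pq}$ be the eigenvalues of $\Theta^{-1}\widehat\Theta$. We use two measures of error:
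\[
F_K(\widehat\Theta,\Theta)=\frac{\#\{l:\lambda_l\notin[1/K,K]\}}{pq},\qquad
L(\widehat\Theta,\Theta)=\frac1{pq}\sum_l\varphi(\ln\lambda_l).
\]
For large $K$, the first is the fraction of directions on which the estimator has broken down. The second is the average relative error. It has to be truncated, since we shall see that some $\lambda_l$ can be made arbitrarily large.

\section{Sample Thresholds and Outliers: State of the Art}\label{s:art}
\begin{itemize}
\item \textbf{Clean data.} After \citet{st} and \citet{dkh}, the thresholds for existence and uniqueness of the Gaussian MLE were found exactly by \citet{dm}. Nearly optimal error bounds, free of condition numbers, are due to \citet{forw}. \citet{hc} obtained the spectral rate $\sqrt\beta$ for the larger factor under the condition $\beta\le c$.

\item \textbf{Outlying samples.} Besides the Tyler type estimator of \citet{st}, there is the matrix minimum covariance determinant estimator of \citet{mrf}, whose breakdown point approaches $1/2$. This guarantee requires a majority of the samples to be entirely clean. \citet{gh} allow a sparse correction of the covariance matrix, which is different from corruption of the data.

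\item \textbf{Outlying cells.} \citet{avyz} showed that a few bad cells per sample defeat the classical affine equivariant methods; see \citet{hrr} for a survey. \citet{rr} prove cellwise breakdown bounds for an estimator whose smallest eigenvalue is constrained from below. \citet{lt} and \citet{pl} prove error bounds in absolute norms. These works treat vector data without KP structure.
\end{itemize}
We know of no earlier relative error guarantee for an arbitrary KP covariance when all samples are corrupted.

\section{Main Results and Arguments}\label{s:main}
\subsection{The Main Statements}
Let $\xi=\xi(\eps,\beta)\in(0,1]$ be the positive root of
\begin{equation}\label{psi}
\psi(x):=\beta x^2+(1-\beta)x=\eps .
\end{equation}

\begin{theorem}\label{t1}
Let $n\ge2$ and $0<\eps\le1$.
\begin{enumerate}
\item There are a number $K$, depending only on $\eps$, and an estimator such that for all $P,Q$, with probability at least $1-e^{-2nq^2}$,
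\[
F_K(\widehat\Theta,\Theta)\le C\xi\qquad\text{for all }E\in\cE(\eps).
\]
\item For every estimator and every $K\ge1$ there are $P,Q$ and an adversary using $\cC(\eps)$ such that $F_K(\widehat\Theta,\Theta)\ge\lfloor\xi p\rfloor/p$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

As $\eps\to0$ with $\beta$ fixed, the root behaves in three different ways:
\[
\xi\sim\frac{\eps}{1-\beta}\ \text{ if } n>\frac pq,\qquad
\xi=\sqrt\eps\ \text{ if } n=\frac pq,\qquad
\xi\to1-\frac1\beta\ \text{ if } n<\frac pq .
\]
The next theorem describes the accuracy above the threshold.

\begin{theorem}\label{t2}
Let $\beta\le1$ and $0<\eps\le1$.
\begin{enumerate}
\item There is an estimator such that for all $P,Q$, with probability at least $1-e^{-3p^2}$,
\[
L(\widehat\Theta,\Theta)\le C\big(\sqrt\beta+\eps\ln(e/\eps)\big)\qquad\text{for all }E\in\cE(\eps).
\]
\item For every estimator there are $P,Q$ and an adversary using $\cC(\eps)$ such that $L(\widehat\Theta,\Theta)\ge c(\sqrt\beta+\eps)$ with probability at least $1/4$. If $\eps\ge1/q$, the same holds with $\cR(\eps)$ in place of $\cC(\eps)$.
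\end{enumerate}
\end{theorem}

\subsection{Sketch of the Proofs}\label{s:sketch}
\begin{itemize}
\item \textbf{The estimators.} We use a familiar device of robust statistics, see for example \citet{scv}. For each pair $(P,Q)$ we specify a set of \emph{typical} tuples, which has high probability under that pair. The estimator returns $P'\otimes Q'$ such that $Y=X'+E'$ for some $X'$ typical for $(P',Q')$ and some $E'\in\cE(\eps)$. It returns the identity if there is no such pair. All conditions will be semialgebraic, so the choice can be made measurably. If $X$ is typical for the true pair, a choice exists, and
\begin{equation}\label{diff}
X-X'\in\cE(2\eps).
\end{equation}
It therefore suffices to compare two pairs that have typical tuples satisfying \eqref{diff}. Both estimators use the value of $\eps$.

\item \textbf{The threshold.} If the two pairs are far apart, then in suitable bases all matrices of one tuple nearly vanish on a common block, after a corruption is subtracted. \citet{st} excluded exact zero blocks by counting dimensions. We add the parameters of the adversary to their count and make it quantitative. We also record the position of the block relative to a fixed subspace, which is what allows $n=2$.

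\item \textbf{The rate.} The difference \eqref{diff} can be unbounded after whitening by either pair. We show that it is small on every block where one covariance dominates the other. Comparing sums of squares on a few such blocks then bounds $L$.
\end{itemize}

\subsection{Case Study: A Known Column Factor}\label{s:case}
The polynomial $\psi$ already appears when $Q=I$. The following example proves item 2) of Theorem~\ref{t1}.

Let $a=\lfloor\xi p\rfloor$, which we may assume positive, and let $m=nq$. Place the samples side by side to form a $p\times m$ matrix with independent columns. Take this matrix to be
\[
\begin{pmatrix}G\\ \Xi G+\sigma G'\end{pmatrix},
\]
where $G$, $G'$ and $\Xi$ are independent standard Gaussian matrices of sizes $(p-a)\times m$, $a\times m$ and $a\times(p-a)$. Given $\Xi$, this is our model, with a factor $P$ that is at most $\sigma^2I$ on the $a$-dimensional space of vectors $(-\Xi^\top y,y)$.

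If $m>p-a$, the adversary erases the last $m-p+a$ cells in each of the last $a$ rows. Since $\psi$ is convex and $\psi(0)=0$, the number of erased cells is
\[
a(m-p+a)=N\psi(a/p)\le\eps N .
\]
If $m\le p-a$, the adversary does nothing. Let $G_1$ consist of the first $\min[m,p-a]$ columns of $G$. It almost surely has full column rank. Given $G$, the surviving parts of the last $a$ rows are independent $\mathcal N(0,G_1^\top G_1+\sigma^2I)$ vectors. Hence the law of $Y$, averaged over $\Xi$, converges in total variation as $\sigma\to0$.

For any estimator there is thus a $\tau>0$ such that $\widehat\Theta\ge\tau I$ with probability at least $0.9$ for all small $\sigma$. On this event, $aq$ of the $\lambda_l$ are at least $\tau/\sigma^2$. Choose $\sigma$ small enough that $\tau/\sigma^2>K$, and then a value of $\Xi$ for which the conditional probability is at least $0.9$. \qed

\subsection{Remarks}
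\begin{rem}
\citet{st} state $n>\max[p/q,q/p]$ as a sufficient condition for uniqueness of Tyler's estimator. We do not use this statement, and it has exceptions. For $p=q=3$ and $n=2$, the matrix $X_1^{-1}X_2$ almost surely has a simple real eigenvalue. The two samples are then simultaneously block diagonal in suitable bases, and a noncompact group of transformations $X\mapsto AXB$ fixes both. Theorem~\ref{t1} shows that their number is nevertheless the threshold of the robust estimation problem. The estimator that reaches it is not affine equivariant.
\end{rem}

\begin{rem}
The proof gives $\ln K=O(\eps^{-2})$, so Theorem~\ref{t1} should be read as a statement about breakdown. We do not know the best constant in it, whether the logarithm in Theorem~\ref{t2} is necessary, or whether either upper bound can be attained in polynomial time under cellwise corruption.
\end{rem}

\section{Efficient Estimation under Low Rank Corruption}\label{s:alg}
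\subsection{The Algorithm}
Tyler's estimator retains only the line spanned by a sample. To limit the influence of each unit of rank, we retain instead the graph of the sample, that is, the column space of
\[
\Gamma_i=\begin{pmatrix}Y_i/\sqrt p\\ I_q\end{pmatrix}.
\]
Represent a candidate $(P',Q')$ by an invertible block diagonal matrix $M=\diag(M_1,M_2)$ with $M^\top M=\diag(P'^{-1},Q')$. Let
\[
\alpha=\frac1q\,\E\Tr\big[Z_1^\top Z_1(pI+Z_1^\top Z_1)^{-1}\big],
\]
a consistency constant that depends only on $p$ and $q$, and put
\[
f(M)=\frac1{nq}\sum_i\ln|\Gamma_i^\top M^\top M\Gamma_i|
-\frac\alpha p\ln|M_1^\top M_1|-\frac{1-\alpha}q\ln|M_2^\top M_2| .
\]
Up to scaling, this is the negative log-likelihood of a matrix $t$ distribution \citep{tmmb}. It is a block diagonal relative of the Grassmannian likelihood of \citet{amr}. On corrupted data $f$ can be unbounded below, so we only look for a point with a small gradient.

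Let $\Pi_i(M)$ be the orthogonal projector onto the column space of $M\Gamma_i$. Let $G(M)$ be the block diagonal part of
\[
\frac1{nq}\sum_i\Pi_i(M)-\diag\Big(\frac\alpha pI_p,\frac{1-\alpha}qI_q\Big).
\]
Starting from $M_0=I$, iterate
\begin{equation}\label{iter}
M_{s+1}=\exp\Big(-\frac{\sqrt\beta}2\sign G(M_s)\Big)M_s ,
\end{equation}
where the sign is applied to the eigenvalues. Among $M_0,\dots,M_{T-1}$ select the one with the smallest $\norm{G(M_s)}_1$, and return the corresponding $P'\otimes Q'$.

The step is that of spectral descent \citep{ccc}. Descent methods for unbounded geodesically convex functions were studied by \citet{hs}.

\subsection{The Main Statement}
\begin{theorem}\label{t3}
Suppose that $\norm{\ln P}_2\le\Lambda$ and $\norm{\ln Q}_2\le\Lambda$, and let $T\ge\max[1,\Lambda/\beta]$. With probability at least $1-e^{-3p^2}$, the output satisfies
\[
L(\widehat\Theta,\Theta)\le C(\sqrt\beta+\eps)\qquad\text{for all }\eps\text{ and all }E\in\cR(\eps).
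\]
\end{theorem}

By Theorem~\ref{t2}, this rate is optimal when $\beta\le1$ and $\eps\ge1/q$. In particular, if every sample carries an arbitrary signal of rank $r\ge1$, the minimax rate is $\sqrt{p/(nq)}+r/q$. The algorithm does not use $\eps$, and $\Lambda$ affects only the number of steps. At most $n\Lambda+1$ steps are needed, each of which computes $n$ projectors and one eigendecomposition.

\section{Proof of Theorem~\ref{t1}}\label{s:p1}
Item 2) was proved in Section~\ref{s:case}. Here we prove item 1).

\subsection{Polynomial Images}
We use the theorem of \citet{warren} in the form given by \citet{gj}: $m\ge d$ real polynomials of degree at most $k$ in $d$ variables take at most $(8ekm/d)^d$ sign patterns in $\{-,0,+\}^m$. The next lemma is a covering estimate of the kind developed in \citet{yc}. Its bounds do not depend on the coefficients of the map, which is why no condition number enters our results.

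\begin{lemma}\label{l:poly}
Let $\mathcal A\subset\R^N$ be the image of a polynomial map of degree at most $4$ in $d\le N$ variables.
\begin{enumerate}
\item For $0<\delta\le1$, the probability that $\norm Z\le4\sqrt N$ and $\dist(Z,\mathcal A)\le\delta\sqrt N$ is at most $C^N\delta^{N-d}$.
\item Suppose that $d\ge1$ and that $\mathcal A$ is closed under multiplication by scalars. For $t>0$, the probability that $\norm Z\le4\sqrt N$ and
\[
(Z,V)>C\sqrt{d\ln(eN/d)+t}\;\norm V\quad\text{for some }V\in\mathcal A
\]
is at most $e^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R\ge1\ge\delta$. For $\norm y\le5\sqrt N$, round $y/R$ to a nearest integer vector $z$. Then $|z_l|\le2|y_l|/R$, so
\[
\sum_l|z_l|\le\norm z^2\le100N/R^2 .
\]
At most $\binom{2N+s}{s}$ integer vectors satisfy $\sum|z_l|\le s$. Therefore the ball of radius $5\sqrt N$ is covered by $(3R^2)^{100N/R^2}$ cubes of side $R$.

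Cut each cube into cubes of side at most $\delta$, using at most $3NR/\delta$ coordinate hyperplanes, its own faces included. Apply Warren's theorem to the pullbacks of these hyperplanes. We find that the part of $\mathcal A$ inside the ball has a $\delta\sqrt N$-net of size at most
\[
(3R^2)^{100N/R^2}\Big(\frac{CNR}{d\delta}\Big)^d ,
\]
where the last factor is $1$ if $d=0$.

For 1), take $R=1$. The net has at most $C^N\delta^{-d}$ points, and a ball of radius $2\delta\sqrt N$ has Gaussian measure at most $(2\sqrt e\,\delta)^N$.

For 2), take $R=1/\delta=\sqrt{N/d}$. The logarithm of the size of the net is at most $Cd\ln(eN/d)$. If $\norm V=\sqrt N$ and $V'$ is a nearest point of the net, then $(Z,V)\le(Z,V')+4\sqrt{dN}$. The Gaussian tail bound and a union bound over $V'$ finish the proof.
\end{proof}

\begin{lemma}\label{l:par}
For $\eps\le1/2$, the set $\cE(2\eps)$ is a union of at most $\min[4^N,\,e^{C\eps N\ln(e/\eps)}]$ images of polynomial maps of degree at most $2$ in at most $6\eps N$ variables. Each image is closed under multiplication by scalars.
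\end{lemma}
\begin{proof}
Choose $\lfloor2\eps N\rfloor$ cells, and assign one variable to each. Give each sample $q$ slots and choose $\lfloor2\eps nq\rfloor$ of the $nq$ slots. Each chosen slot adds to its sample a term $yz^\top$, which has $p+q\le2p$ variables. Counting the choices gives the claim.
\end{proof}

\subsection{Regular Samples}
Let $\eps\le1/2$ and $h=\lfloor q/2\rfloor$, and identify $\R^h$ with the span of the first $h$ coordinate vectors of $\R^q$. Consider the inequality
\begin{equation}\label{count}
nab<a(p-a)+b_0(h-b_0)+(b-b_0)(q-b)+7\eps N .
\end{equation}
Call a pair of subspaces $U\subset\R^p$, $W\subset\R^q$ \emph{large} if \eqref{count} fails for $a=\dim U$, $b=\dim W$ and some integer $0\le b_0\le\dim(W\cap\R^h)$. Let $\cV$ be the set of tuples $V$ for which there is a large pair with $y^\top V_iz=0$ for all $i$, $y\in U$ and $z\in W$. Put $\norm X_\Theta=\norm{P^{-1/2}XQ^{-1/2}}$ and $\delta=e^{-C_0/\eps}$, where $C_0$ is a sufficiently large absolute constant.

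\begin{definition}
A tuple $X$ is $\eps$-regular for $(P,Q)$ if $\norm X_\Theta\le4\sqrt N$ and the distance in this norm from $X$ to $\cE(2\eps)+\cV$ exceeds $\delta\sqrt N$.
\end{definition}

\begin{lemma}\label{l:reg}
The clean tuple is $\eps$-regular for the true pair with probability at least $1-2e^{-4N}$.
\end{lemma}
\begin{proof}
Every $a$-dimensional $U$ is spanned by the first $a$ columns of a matrix $g=\pi(I+S)$. Here $\pi$ is one of $\binom pa$ permutation matrices and $S$ is supported on the lower left $(p-a)\times a$ block. Note that $g^{-1}=(I-S)\pi^{-1}$.

Describe a $b_0$-dimensional subspace of $W\cap\R^h$ in the same way, by a matrix $g_1$ acting on $\R^h$. Then $g_1^{-1}W$ contains the first $b_0$ coordinate vectors. Describe the rest of it by a matrix $g_2$ acting on the last $q-b_0$ coordinates. The matrices $g_1$ and $g_2$ have $b_0(h-b_0)$ and $(b-b_0)(q-b)$ free entries. The tuples vanishing on $U\times W$ are
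\[
V=g^{-\top}V^0g_2^{-1}g_1^{-1},
\]
where each $V_i^0$ has a zero upper left $a\times b$ block.

By Lemma~\ref{l:par} and the failure of \eqref{count}, the set $\cE(2\eps)+\cV$ is therefore covered by $C^N$ images of polynomial maps of degree at most $4$ in at most $N-\eps N$ variables. Whitening is linear and preserves this description. Lemma~\ref{l:poly} bounds the failure probability by $C^N\delta^{\eps N}+\Pr(\norm Z>4\sqrt N)$. The second term is at most $e^{-9N/2}$, and the first is at most $e^{-4N}$ if $C_0$ is large.
\end{proof}

Given two pairs $(P,Q)$ and $(P',Q')$, write the eigenvalues of $P^{-1}P'$ as $e^{u_j}$ and those of $Q^{-1}Q'$ as $e^{-v_k}$. The eigenvalues of $\Theta^{-1}\Theta'$ are then $e^{u_j-v_k}$. Define $v^0_1,\dots,v^0_h$ in the same way as the $v_k$, from the leading $h\times h$ blocks of $Q$ and $Q'$. Put $\ell=\ln(32/\delta^2)$.

\begin{lemma}\label{l:block}
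Let $X$ and $X'$ be $\eps$-regular for $(P,Q)$ and $(P',Q')$, respectively, and suppose that \eqref{diff} holds. Then for every real $t$, inequality \eqref{count} holds for both triples
\begin{align*}
(a,b,b_0)&=\big(\#\{u_j\le t\},\ \#\{v_k\ge t+\ell\},\ \#\{v^0_k\ge t+\ell\}\big),\\
(a,b,b_0)&=\big(\#\{u_j\ge t+\ell\},\ \#\{v_k\le t\},\ \#\{v^0_k\le t\}\big).
\end{align*}
It also holds with $b_0$ replaced by $0$.
\end{lemma}
\begin{proof}
Exchanging the two pairs changes the signs of $u$, $v$ and $v^0$, so it suffices to treat the first triple. We have $P'\le e^tP$ on a subspace $U$ of dimension $a$. We have $Q'\le e^{-t-\ell}Q$ on a subspace $W_1$ of dimension $b$, and on a subspace $W_0\subset\R^h$ of dimension $b_0$. By the minimax principle, $b_0\le b$. For the last assertion of the lemma, take $W_0=0$ instead.

Let $W$ be the sum of $W_0$ and a $(b-b_0)$-dimensional subspace of $W_1$ that is $Q$-orthogonal to $W_0$. Then $\dim W=b$ and $Q'\le2e^{-t-\ell}Q$ on $W$.

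Let the columns of $A$ be a $P$-orthonormal basis of $U$, and those of $B$ a $Q$-orthonormal basis of $W$. The $\norm\cdot_\Theta$-distance from $X'$ to the tuples vanishing on $U\times W$ is
\[
\norm{A^\top X'B}\le\sqrt{2e^{-\ell}}\,\norm{X'}_{\Theta'}\le\delta\sqrt N .
\]
If $(U,W)$ were large, this and \eqref{diff} would contradict the regularity of $X$.
\end{proof}

\subsection{The Square Case}
\begin{lemma}\label{l:sq}
In the situation of Lemma~\ref{l:block}, let $p=q$ and $n\ge2$. Then all but $C\eps q$ of the $v_k$ lie in an interval of length $\lceil3/\eps\rceil\ell$.
\end{lemma}
\begin{proof}
We may assume $q\ge2$. Call $t$ \emph{light} if the interval $(t,t+\ell)$ contains at most $\eps q$ of the numbers $u_j,v_k,v^0_k$. For a light $t$, let $a$, $b$ and $b_0$ count the $u_j$, the $v_k$ and the $v^0_k$ that are at most $t$. The numbers of those that are at least $t+\ell$ differ from $q-a$, $q-b$ and $h-b_0$ by at most $\eps q$. Adding the two inequalities of Lemma~\ref{l:block} gives
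\begin{equation}\label{sum}
n\big[a(q-b)+b(q-a)\big]\le2a(q-a)+2b(q-b)-s+C\eps N,
\end{equation}
where, with $h_1=q-h$ and $b_1=b-b_0$,
\[
s=b_0(h_1-b_1)+b_1(h-b_0).
\]
By interlacing, $x_0=b_0/h$ and $x_1=b_1/h_1$ lie in $[0,1]$. We apply the elementary inequality
\begin{equation}\label{elem}
x(1-y)+y(1-x)\ge x(1-x)+y(1-y).
\end{equation}
It yields $s\ge hh_1[x_0(1-x_0)+x_1(1-x_1)]$. Since $h\le h_1\le2h$,
\[
b(q-b)=s+h^2x_0(1-x_0)+h_1^2x_1(1-x_1)\le3s .
\]
By \eqref{elem} again, the left side of \eqref{sum} is at least $n[a(q-a)+b(q-b)]$. Hence $(n-5/3)\,b(q-b)\le C\eps nq^2$. As $n\ge2$, every light $t$ satisfies
\[
\min[b,q-b]\le C_1\eps q
\]
for an absolute constant $C_1$.

We may assume $C_1\eps<1/2$. Let $t_0$ be the smallest number with $\#\{v_k\le t_0\}>C_1\eps q$. There are at most $3q$ numbers $u_j,v_k,v_k^0$, so one of the points $t_0+i\ell$ with $0\le i<\lceil3/\eps\rceil$ is light. At that point $b>C_1\eps q$, and so $q-b\le C_1\eps q$. Thus at most $C_1\eps q$ of the $v_k$ lie above that point, and at most $C_1\eps q$ lie below $t_0$.
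\end{proof}

\subsection{The General Case}
Since $\psi(x)\le x$ on $[0,1]$, we have $\xi\ge\eps$. Also $\xi\ge1-1/\beta$. We may therefore assume $\eps\le1/4$ and $\beta\le2$.

Fix $\lfloor p/q\rfloor\le2n$ disjoint sets of $q$ rows. Restricting $X$ to one of them gives a square matrix normal tuple, whose factors are a principal submatrix of $P$ and the same $Q$. Call $X$ typical for $(P,Q)$ if it is $\eps$-regular and each of these restrictions is $2\eps$-regular for its own factors. By Lemma~\ref{l:reg}, this fails with probability at most
\[
2(2n+1)e^{-4nq^2}\le e^{-2nq^2}.
\]

Let $X,X'$ be typical tuples satisfying \eqref{diff}. One of the sets of rows contains at most $2\eps N/\lfloor p/q\rfloor\le4\eps nq^2$ cells of the sparse part of $X-X'$. Restriction does not increase ranks, so Lemma~\ref{l:sq} applies to this set, with $2\eps$ in place of $\eps$. Consequently, all but a fraction $y_0\le C\eps$ of the $v_k$ lie in an interval $[t_0,t_1]$ of length at most $C\eps^{-2}$.

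Let $x$ be the fraction of the $u_j$ that are at most $t_0-\ell$. Apply Lemma~\ref{l:block} to the full tuples with $t=t_0-\ell$ and $b_0=0$, and divide by $N$:
\[
x(1-y_0)\le\beta x(1-x)+y_0+7\eps .
\]
Thus $\psi(x)\le C\eps$. For $C\ge1$ we have $\psi(C\xi)\ge C\eps$, and $\psi$ is strictly increasing on $[\xi,\infty)$. Hence $x\le C\xi$. The second triple of Lemma~\ref{l:block} gives the same bound for the fraction of the $u_j$ that are at least $t_1+\ell$.

For all but a fraction $C\xi$ of the pairs $(j,k)$, we now have
\[
|u_j-v_k|\le t_1-t_0+\ell\le C\eps^{-2}.
\]
The estimator of Section~\ref{s:sketch} therefore satisfies item 1). \qed

\section{Proof of Theorem~\ref{t2}}\label{s:p2}
\subsection{From Blocks to the Whole Spectrum}
\begin{lemma}\label{l:med}
Let $u\in\R^p$ and $v\in\R^q$. Suppose that for every real $t$,
\[
\sum_{u_j\le t\le v_k}\varphi(u_j-v_k)\le\rho pq,\qquad
\sum_{v_k\le t\le u_j}\varphi(u_j-v_k)\le\rho pq .
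\]
Then $\sum_{j,k}\varphi(u_j-v_k)\le16\rho pq$.
\end{lemma}
\begin{proof}
Taking $t$ to be a median of $v$ gives $\sum_j\varphi(u_j-t)\le4\rho p$. Likewise, a median $t'$ of $u$ satisfies $\sum_k\varphi(v_k-t')\le4\rho q$. At least half of the $u_j$ are at distance at least $|t-t'|$ from $t$, so $\varphi(t-t')\le8\rho$. The claim follows because $\varphi$ is subadditive.
\end{proof}

\subsection{The Upper Bound}
Since $L\le1$, we may assume that $\eps$ and $\beta$ are smaller than an absolute constant. Let
\[
\cD=\{AEB:\ E\in\cE(2\eps),\ A\in\R^{p\times p},\ B\in\R^{q\times q}\},
\]
and let $w^2=CN(\sqrt\beta+\eps\ln(e/\eps))$. Call $X$ typical for $(P,Q)$ if $Z=P^{-1/2}XQ^{-1/2}$ satisfies
\begin{gather}
|(Z,V)|\le w\norm V\quad\text{for all }V\in\cD,\label{g1}\\
\big|(S_1ZS_2,Z)-n\Tr S_1\Tr S_2\big|\le C\sqrt\beta\,N\label{g2}
\end{gather}
for all symmetric $S_1,S_2$ of spectral norm at most $1$. Both conditions are invariant under orthogonal transformations of the rows and of the columns.

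By Lemma~\ref{l:par}, $\cD$ is a union of at most $e^{C\eps N\ln(e/\eps)}$ polynomial images of degree at most $4$ in $d=\lfloor6\eps N\rfloor+2p^2\le N$ variables. Moreover,
\[
d\ln(eN/d)\le CN\big(\eps\ln(e/\eps)+\sqrt\beta\big).
\]
Item 2) of Lemma~\ref{l:poly} and a union bound show that \eqref{g1} fails with probability at most $e^{-5p^2}+e^{-9N/2}$.

For fixed $S_1,S_2$, the expression in \eqref{g2} is a centered Gaussian quadratic form with $N$ eigenvalues in $[-1,1]$. Its modulus exceeds $C(\sqrt{Nt}+t)$ with probability at most $2e^{-t}$. By bilinearity, it suffices to consider $1/4$-nets of the two unit balls, which give at most $9^{2p^2}$ pairs. Taking $t=Cp^2$, we see that \eqref{g2} fails with probability at most $e^{-5p^2}$. The clean tuple is therefore typical with probability at least $1-e^{-3p^2}$.

Now let $X,X'$ be typical for $(P,Q)$ and $(P',Q')$ and satisfy \eqref{diff}. Choose $A,B$ with
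\begin{gather*}
APA^\top=I,\qquad AP'A^\top=\diag(e^{u_j}),\\
B^\top QB=I,\qquad B^\top Q'B=\diag(e^{-v_k}).
\end{gather*}
Then $AXB=Z$ and $AX'B=\diag(e^{u_j/2})\,Z'\diag(e^{-v_k/2})$, where both $Z$ and $Z'$ satisfy \eqref{g1} and \eqref{g2}.

Fix $t$. Let $J_1$ and $J_2$ be the coordinate projectors onto $\{j:u_j\le t\}$ and $\{k:v_k\ge t\}$. The matrices
\[
D_1=J_1\diag(e^{(u_j-t)/2}),\qquad D_2=J_2\diag(e^{(t-v_k)/2})
\]
are contractions. Put
\[
\Delta=J_1A(X-X')BJ_2=J_1ZJ_2-D_1Z'D_2 .
\]
Both $\Delta$ and $D_1\Delta D_2$ belong to $\cD$. Applying \eqref{g1} once to $Z$ and once to $Z'$ gives
\[
\norm\Delta^2=(\Delta,Z)-(D_1\Delta D_2,Z')\le2w\norm\Delta ,
\]
so $\norm\Delta\le2w$. The same two terms, now added, give
\[
\norm{J_1ZJ_2}^2-\norm{D_1Z'D_2}^2=(\Delta,Z)+(D_1\Delta D_2,Z')\le4w^2 .
\]
Evaluating the left side by \eqref{g2}, we obtain
\[
n\sum_{u_j\le t\le v_k}\big(1-e^{u_j-v_k}\big)\le4w^2+C\sqrt\beta\,N .
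\]
Since $1-e^{-x}\ge\varphi(x)/2$ for $x\ge0$, this is the first hypothesis of Lemma~\ref{l:med} with $\rho=Cw^2/N$. The second follows by exchanging the two pairs. This proves item 1).

\subsection{The Lower Bound}
The minimax principle for eigenvalues gives
\[
F_{K^2}(\Theta_1,\Theta_3)\le F_K(\Theta_1,\Theta_2)+F_K(\Theta_2,\Theta_3).
\]
Since $L=\int_0^1F_{e^s}\,ds$, the loss $L$ obeys the triangle inequality up to a factor $2$. The usual reductions from estimation to testing therefore apply. It is enough to prove the bounds $c\sqrt\beta$ and $c\eps$ separately.

The bound $c\sqrt\beta$ needs no adversary and follows the standard argument, as in \citet{forw} and \citet{hc}. For $p\ge C$, a volume packing of the Grassmannian gives $e^{cp^2}$ orthogonal projectors $H$ with pairwise distances $\norm{H-H'}\ge c\sqrt p$. Then $\norm{H-H'}_1\ge\norm{H-H'}^2\ge cp$. Take $P=I+\tau H$ and $Q=I$, where $\tau$ is a small constant multiple of $\sqrt\beta$. The pairwise losses are at least $c\tau$, and the Kullback--Leibler divergences are at most $CN\tau^2$, a small multiple of $p^2$. Fano's inequality gives the claim. For $p<C$, compare $\Theta=I$ with $\Theta=(1+N^{-1/2})I$. By Pinsker's inequality, the two laws are at total variation distance less than $1/2$.

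For the class $\cC(\eps)$, compare $\Theta=I$ with $\Theta=(1+\eps/2)I$. The laws of a single cell are at total variation distance at most $\eps/5$. Couple the two tuples optimally, cell by cell. By Markov's inequality they differ in at most $\eps N$ cells with probability at least $4/5$, and the adversary can then turn the second into the first. Under one of the two parameters, the loss is at least $c\eps$ with probability at least $2/5$.

For the class $\cR(\eps)$ with $\eps\ge1/q$, the adversary erases the last $r=\lfloor\eps q\rfloor$ columns of every sample. Take $P=I$ and $Q=\diag(I_{q-r},\sigma^2I_r)$. The law of $Y$ does not depend on $\sigma$. As $\sigma\to0$, we get $L\ge r/q\ge\eps/2$ with probability tending to one. \qed

\section{Proof of Theorem~\ref{t3}}\label{s:p3}
In this section $H$ and $S$ are symmetric block diagonal matrices with blocks of sizes $p$ and $q$. The true pair is represented by $M_*=\diag(P^{-1/2},Q^{1/2})$. By the polar decomposition, every $M$ equals $Oe^{H/2}M_*$ with $O$ block diagonal and orthogonal. The factor $O$ affects neither $f$ nor $\norm G_1$.

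\subsection{Reaching a Small Gradient}
\begin{lemma}\label{l:desc}
The selected iterate $\widehat M$ satisfies $\norm{G(\widehat M)}_1\le\norm{G(M_*)}_1+5\sqrt\beta$.
\end{lemma}
\begin{proof}
Along the curve $M(\tau)=e^{\tau H/2}M$, each projector satisfies
\begin{equation}\label{pidot}
\dot\Pi=\tfrac12\big[(I-\Pi)H\Pi+\Pi H(I-\Pi)\big].
\end{equation}
Direct differentiation gives
\[
\frac{df}{d\tau}=\Tr\big[HG(M(\tau))\big],\qquad
\frac{d^2f}{d\tau^2}=\frac1{nq}\sum_i\norm{(I-\Pi_i)H\Pi_i}^2\in\big[0,\norm H_2^2\big].
\]
Also $\norm G_1\le2$, because $G$ is a difference of two positive semidefinite matrices of trace one.

Put $\eta=\sqrt\beta$, $g=\norm{G(\widehat M)}_1$ and $g_*=\norm{G(M_*)}_1$. The upper bound on the second derivative, applied to each step of \eqref{iter}, shows that
\[
f(M_T)\le f(M_0)-T\eta g+T\eta^2/2 .
\]
The bound on $\norm G_1$ gives $f(M_0)\le f(M_*)+2\Lambda$. The eigenvalues of $M_T^\top M_T$ lie in $[e^{-T\eta},e^{T\eta}]$, so $M_T=Oe^{H/2}M_*$ with $\norm H_2\le\Lambda+T\eta$. By convexity,
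\[
f(M_T)\ge f(M_*)-g_*(\Lambda+T\eta).
\]
Together these give $g\le g_*+\eta/2+4\Lambda/(T\eta)\le g_*+5\eta$.
\end{proof}

Let $G^X$ be defined like $G$, with the clean tuple in place of $Y$. The graphs of $X_i/\sqrt p$ and $Y_i/\sqrt p$ have dimension $q$ and share a subspace of dimension $q-\rk E_i$. The same holds for their images under $M$, so the two projectors differ by at most $2\rk E_i$ in nuclear norm. Passing to the block diagonal part does not increase this norm. Hence
\begin{equation}\label{infl}
\norm{G(M)-G^X(M)}_1\le2\eps\qquad\text{for all }M\text{ and all }E\in\cR(\eps).
\end{equation}

\subsection{Two Estimates for the Clean Samples}
Let $\Pi_i^H$ be the projector onto the column space of $e^{H/2}\binom{Z_i/\sqrt p}{I}$. This is the clean projector at $M=e^{H/2}M_*$. Define
\[
\Phi(S,H)=\frac1{nq}\sum_i\Tr\big(S\Pi_i^H\big),\qquad \bar\Phi(S,H)=\E\,\Phi(S,H).
\]

\begin{lemma}\label{l:conc}
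With probability at least $1-e^{-3p^2}$, we have $|\Phi(S,H)-\bar\Phi(S,H)|\le C\sqrt\beta$ for all $S,H$ with $\norm S_2,\norm H_2\le1$.
\end{lemma}
\begin{proof}
We have $\Pi_i^H=\Psi(H,\Pi_i^0)$, where
\[
\Psi(H,\Pi)=e^{H/2}\Pi\,(\Pi e^H\Pi+I-\Pi)^{-1}\,\Pi e^{H/2}.
\]
On the convex set $\norm H_2\le1$, $0\le\Pi\le I$, the inverted matrix is at least $e^{-1}\Pi^2+I-\Pi\ge e^{-1}I$. By the product rule, on this set
\[
\norm{\partial_\Pi\Psi[\dot\Pi]}_1\le C\norm{\dot\Pi}_1,\qquad
\norm{\partial_H\partial_\Pi\Psi[\dot H,\dot\Pi]}_1\le C\norm{\dot H}_2\norm{\dot\Pi}_1 .
\]
If $\Pi,\Pi'$ project onto the graphs of $W,W'$, then
\[
\norm{\Pi-\Pi'}=\sqrt2\,\norm{(I-\Pi')\Pi}\le\sqrt2\,\norm{W-W'}.
\]
The difference has rank at most $2q$, so $\norm{\Pi-\Pi'}_1\le2\sqrt q\,\norm{W-W'}$.

It follows that $\Phi(S,H)-\Phi(S',H')$ is a Lipschitz function of $Z$, with constant
\[
C\big(\norm{S-S'}_2+\norm{H-H'}_2\big)/\sqrt N .
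\]
By Gaussian concentration, $\Phi-\bar\Phi$ has sub-Gaussian increments in this metric, and it vanishes at $S=0$. The index set is the unit ball of a normed space of dimension at most $4p^2$. Dudley's inequality in its tail form \citep[Theorem 8.1.6]{ver} bounds the supremum by $C(p+t)/\sqrt N$ with probability at least $1-2e^{-t^2}$. Take $t=2p$.
\end{proof}

\begin{lemma}\label{l:edge}
If $H$ is diagonal and $\norm H_2\le1$, then every entry of the off-diagonal $p\times q$ block of $\Pi_1^H$ has second moment at least $c/p$.
\end{lemma}
\begin{proof}
The range of $\Pi_1^H$ is the graph of a matrix $W$ with independent centered Gaussian entries, whose variances lie in $[e^{-2}/p,e^2/p]$. The block in question is $B=W(I+W^\top W)^{-1}$, and
\[
\frac{\partial B_{jk}}{\partial W_{jk}}=\big[(I+WW^\top)^{-1}\big]_{jj}\big[(I+W^\top W)^{-1}\big]_{kk}-B_{jk}^2 .
\]
The first term is at least $(1+(WW^\top)_{jj})^{-1}(1+(W^\top W)_{kk})^{-1}$. By Jensen's inequality, its mean is at least $c_0=(1+e^2)^{-2}$. Let $\mu=\E B_{jk}^2$ and $\sigma^2=\E W_{jk}^2$. Gaussian integration by parts gives
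\[
\sigma\sqrt\mu\ge\E[W_{jk}B_{jk}]\ge\sigma^2(c_0-\mu).
\]
Hence either $\mu\ge c_0/2$ or $\mu\ge\sigma^2c_0^2/4$.
\end{proof}

\subsection{A Small Gradient Implies a Small Error}
We work on the event of Lemma~\ref{l:conc}. Orthogonal invariance and the choice of $\alpha$ give $\E G^X(M_*)=0$. Taking $H=0$ in that lemma, we get $\norm{G^X(M_*)}_1\le C\sqrt\beta$. Write $\widehat M=Oe^{H/2}M_*$. By Lemma~\ref{l:desc} and \eqref{infl},
\[
\norm{G^X(e^{H/2}M_*)}_1\le C(\sqrt\beta+\eps).
\]
Consequently, for every $S$ with $\norm S_2\le1$,
\begin{equation}\label{small}
\Phi(S,H)-\Phi(S,0)\le C(\sqrt\beta+\eps).
\end{equation}

Pass to orthonormal eigenbases of the two blocks of $H$, so that $H=\diag(x)$ with $x=(u,v)\in\R^p\times\R^q$. The eigenvalues of $\Theta^{-1}\widehat\Theta$ are $e^{v_k-u_j}$. Fix $t$, and let $\Omega$ be any set of coordinates such that $x\ge t$ on $\Omega$ and $x\le t$ off $\Omega$. Let $S$ be the coordinate projector onto $\Omega$. By \eqref{pidot}, along any path $y(\tau)$ in $\R^{p+q}$,
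\begin{equation}\label{cut}
\frac{d}{d\tau}\Phi(S,\diag y)=\frac1{nq}\sum_i\ \sum_{a\in\Omega,\ b\notin\Omega}\big(\Pi_i^{\diag y}\big)_{ab}^2\,(\dot y_a-\dot y_b).
\end{equation}

Let $x'$ be obtained by clipping the coordinates of $x-t$ to $[-1,1]$. The vector $x-x'$ is at least $t$ on $\Omega$ and at most $t$ off $\Omega$. By \eqref{cut}, $\Phi(S,\diag x')\le\Phi(S,H)$. This replaces the unbounded matrix $H$ by a bounded one. Lemma~\ref{l:conc} and \eqref{small} now give
\[
\bar\Phi(S,\diag x')-\bar\Phi(S,0)\le C(\sqrt\beta+\eps).
\]

The function $\bar\Phi$ is deterministic and invariant under our change of bases. We may therefore compute the left side by taking expectations in \eqref{cut} along $y=\tau x'$, $0\le\tau\le1$, with $S$ and $x'$ held fixed. All terms are nonnegative. Keep those in which $a$ and $b$ belong to different blocks. For $a\in\Omega$ and $b\notin\Omega$ we have $x'_a-x'_b\ge\varphi(x_a-x_b)$, so Lemma~\ref{l:edge} gives
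\[
\frac1{pq}\sum_{\substack{a\in\Omega,\ b\notin\Omega\\ \text{in different blocks}}}\varphi(x_a-x_b)\le C(\sqrt\beta+\eps).
\]
The choices $\Omega=\{u_j>t\}\cup\{v_k\ge t\}$ and $\Omega=\{u_j\ge t\}\cup\{v_k>t\}$ supply the two hypotheses of Lemma~\ref{l:med}. That lemma yields $L(\widehat\Theta,\Theta)\le C(\sqrt\beta+\eps)$. \qed

\end{document}
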